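\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{crl}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{asm}[dfn]{Assumption}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ad}{\mathrm{ad}^*_\gamma}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ang}[1]{\langle#1\rangle}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{Pseudo-concavity of the first eigenvalue in homogenized elasticity: an exact criterion and bounds for stationary designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We extend Nishioka's pseudo-concavity theorem for the first eigenvalue to energies that are neither concave in the design nor quadratic in the state. The extension applies to the fully relaxed optimal design problem for two well-ordered, possibly anisotropic, elastic phases $A_1\le A_2$. Every stationary design attains an explicit fraction of the global maximum. This fraction is independent of the domain, is at least $1-\delta^2$ if $A_2\le(1+\delta)A_1$, and stays bounded away from zero as $A_1\to0$. We also determine when there is no loss: the objective is pseudo-concave on every domain if and only if $(A_2-A_1)\xi$ is a singular matrix for every strain $\xi$. For all other phases, including any two distinct isotropic ones, we construct smooth domains with arbitrarily many local maximizers of different values.
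\end{abstract}

\section{Introduction}

In two-phase eigenfrequency design, a body $\Omega\subset\R^N$ is filled with two elastic materials so as to make its first eigenvalue large. The materials have Hooke tensors $A_1\le A_2$ and mass densities $\rho_1\le\rho_2$. After relaxation by homogenization \cite{allaire02,aaj01}, a design is described by the local proportion $\theta$ of the stiff phase. We study the problem
\begin{equation}\label{p_intro}
\max_{\substack{0\le\theta\le1\\ \int_\Omega\theta\,dx=\gamma}}\ \inf_{u\in V_D\setminus\{0\}}\frac{\int_\Omega W(\theta,e(u))\,dx}{\int_\Omega(\rho_1+(\rho_2-\rho_1)\theta)|u|^2dx},
\end{equation}
where $W(\theta,\xi)$ is the optimal Hashin--Shtrikman upper bound on the elastic energy. Section \ref{sec_setting} gives the precise setting.

Nishioka \cite{nishioka25} proved that the first eigenvalue of $A(\theta)u=\lambda B(\theta)u$ is pseudo-concave if $A$ is concave, $B$ is convex, and both are continuously differentiable. Earlier versions are due to Jouron \cite{jouron78} for differentiable eigenvalues and to Nishioka, Toyoda, Tanaka and Kanno \cite{nttk} for matrices. Under these hypotheses, stationary points are global maximizers. In elasticity, the theorem covers the case $A_1=A_2$ and the approximation of \eqref{p_intro} in which $W$ is replaced by the arithmetic mean. It does not cover \eqref{p_intro} itself, where $W$ is convex in $\theta$. Whether \eqref{p_intro} can have suboptimal local maximizers is stated as open in \cite[Section 3.5]{nishioka25}, with reference to \cite{allaire02}. More recently, Tyburec, Stingl and Ma \cite{tsm26} showed, for isotropic phases in the plane, that the pairs of proportions and tensors obeying the Hashin--Shtrikman bounds form a nonconvex set, whose convex hull is given by the arithmetic mean bound. This pointwise nonconvexity does not decide the question, because the minimization over $u$ has a concavifying effect.

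We prove three results. First, we replace concavity in Nishioka's theorem by a weaker inequality with two constants and obtain pseudo-concavity up to an explicit factor $\varkappa$ (Theorem \ref{thm_abs}). The theorem of \cite{nishioka25} is a special case with $\varkappa=1$.

Second, we show that the Hashin--Shtrikman bound always satisfies this inequality. Thus every stationary point of \eqref{p_intro} attains at least $\varkappa$ times the maximum, where $\varkappa$ depends only on the two materials (Theorem \ref{thm_factor}).

Third, we identify exactly the materials for which \eqref{p_intro} is pseudo-concave on every domain (Theorem \ref{thm_crit}). They are those with
\begin{equation}\label{crit}
\det\big((A_2-A_1)\xi\big)=0\quad\text{for every symmetric matrix }\xi .
\end{equation}
If \eqref{crit} fails, then for any mass densities there are smooth connected domains with arbitrarily many local maximizers of different values (Theorem \ref{thm_local}). This answers the open question for every well-ordered pair of phases and every $N\ge2$. An eigenvalue problem has no applied loads that one could choose, so these examples have to be produced by the geometry and the supports alone.

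Section \ref{sec_theory} contains the abstract theorem, and Section \ref{sec_app} applies it to elasticity. The domains with many local maximizers are constructed in Section \ref{sec_con}.

\subsection*{Notation}
\begin{itemize}
\item $\mathbb S$ is the space of symmetric $N\times N$ matrices, $N\ge2$, with $\xi:\xi'=\tr(\xi\xi')$. We write $a\odot n=(a\otimes n+n\otimes a)/2$ and $e(u)=(\nabla u+\nabla u^\top)/2$.
\item A tensor is a self-adjoint linear map of $\mathbb S$. Tensors are ordered as quadratic forms, and $\|A\|$ is the operator norm.
\item $\theta_\tau=(1-\tau)\theta+\tau\theta'$, and $\partial f$ is the Clarke subdifferential of $f$.
\item $B(z,r)$ is an open ball and $B=B(0,1)$. For a bilinear form $a$, we write $a(u)=a(u,u)$.
\end{itemize}

\section{Pseudo-concavity up to a factor}\label{sec_theory}

\subsection{Preliminary results}

Let $S$ be a convex subset of a Banach space and let $f:S\to[0,\infty)$ be continuous. Homogenized energies are defined only for $0\le\theta\le1$, so we use a version of Clarke's derivative that involves only points of $S$.

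\begin{dfn}[stationarity and $\varkappa$-pseudo-concavity]
For $\theta,\theta'\in S$, put
\[
f_\circ(\theta;\theta')=\liminf_{S\ni\vartheta\to\theta,\ \tau\downarrow0}\frac{f(\vartheta+\tau(\theta'-\vartheta))-f(\vartheta)}{\tau}.
\]
A point $\theta\in S$ is stationary if $f_\circ(\theta;\theta')\le0$ for all $\theta'\in S$. For $0<\varkappa\le1$, we call $f$ $\varkappa$-pseudo-concave if
\[
f(\theta)<\varkappa f(\theta')\ \Longrightarrow\ f_\circ(\theta;\theta')>0 .
\]
For $\varkappa=1$, we call $f$ pseudo-concave.
\end{dfn}

If $S$ is open and $f$ is locally Lipschitz, then $f_\circ(\theta;\theta')=\min_{g\in\partial f(\theta)}\ang{g,\theta'-\theta}$ by \cite[Propositions 2.1.1 and 2.1.2]{clarke90}. In that case, pseudo-concavity has the same meaning as in \cite{nishioka25}.

\begin{prp}[value of a stationary point]\label{prp_stat}
Every local maximizer of $f$ is stationary. If $f$ is $\varkappa$-pseudo-concave, then every stationary point $\theta$ satisfies $f(\theta)\ge\varkappa\sup_Sf$.
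\end{prp}
\begin{proof}
For the first claim, take $\vartheta=\theta$ in the lower limit. The second is the contrapositive of the defining implication.
\end{proof}

\subsection{Main abstract result}

Let $U$ be a nonempty set and $b:S\times U\to(0,\infty)$. For $\theta\in S$, let $\mathcal A(\theta)$ be a nonempty family of functions $U\to[0,\infty)$, which represent the energies of the available microstructures. Define
\begin{equation}\label{eig_abs}
\lambda(\theta)=\sup_{a\in\mathcal A(\theta)}\ \inf_{u\in U}\frac{a(u)}{b(\theta,u)} .
\end{equation}

\begin{asm}\label{asm}
The function $\lambda$ is finite and continuous. There are constants $0<\alpha\le1\le\beta$ and $R\ge1$ such that the following hold for all $\theta,\theta'\in S$.
\begin{itemize}
\item Mass: $b(\cdot,u)$ is convex and $b(\theta,u)\le R\,b(\theta',u)$ for all $u\in U$.
\item Stiffness: for $a\in\mathcal A(\theta)$, $a'\in\mathcal A(\theta')$ and $0\le\tau\le1/\beta$, some $a_\tau\in\mathcal A(\theta_\tau)$ satisfies
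\[
a_\tau\ge(1-\beta\tau)a+\alpha\tau a' .
\]
\end{itemize}
\end{asm}

\begin{thm}[pseudo-concavity up to a factor]\label{thm_abs}
Under Assumption \ref{asm}, $\lambda$ is $\varkappa$-pseudo-concave with $\varkappa=\alpha/(1+(\beta-1)R)$. More precisely, $\lambda(\theta)<\varkappa\lambda(\theta')$ implies
\[
\lambda_\circ(\theta;\theta')\ge\frac{\varkappa\lambda(\theta')-\lambda(\theta)}{R}.
\]
\end{thm}
\begin{proof}
Write $L=\lambda(\theta)$ and $L'=\lambda(\theta')$, and let $b,b',b_\tau$ denote the masses at $\theta,\theta',\theta_\tau$. Given $\eps\in(0,1)$, choose $a\ge(1-\eps)Lb$ in $\mathcal A(\theta)$ and $a'\ge(1-\eps)L'b'$ in $\mathcal A(\theta')$. Since $b_\tau\le(1-\tau)b+\tau b'$,
\begin{align*}
\frac{a_\tau}{1-\eps}-Lb_\tau&\ge\tau\big((\alpha L'-L)b'-(\beta-1)Lb\big)\\
&\ge\tau\big(\alpha L'-(1+(\beta-1)R)L\big)b'\ \ge\ \frac{\tau}{R}(\varkappa L'-L)\,b_\tau .
\end{align*}
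Dividing by $b_\tau$ and letting $\eps\to0$ gives $\lambda(\theta_\tau)-\lambda(\theta)\ge\tau(\varkappa L'-L)/R$. By continuity, the same argument applies with $\theta$ replaced by any nearby $\vartheta\in S$. Taking the lower limit proves the claim.
\end{proof}

\begin{rmk}
The hypotheses of \cite[Section 2.2]{nishioka25} imply Assumption \ref{asm} on an open set, with $\mathcal A(\theta)$ a single quadratic form and $\alpha=\beta=1$. In that case the lower bound on the derivative is implicit in Nishioka's proof. Comparing numerator and denominator at a fixed level is classical in fractional programming \cite{cfs85}. Constant-factor guarantees for stationary points are also known in submodular maximization \cite{hsk17}.
\end{rmk}

\section{Application: optimal design in elasticity}\label{sec_app}

\subsection{Problem setting}\label{sec_setting}

Fix tensors $0<A_1\le A_2$ and densities $0<\rho_1\le\rho_2$, and put $\rho(\theta)=\rho_1+(\rho_2-\rho_1)\theta$. Let $\Omega$ be a bounded connected Lipschitz domain, clamped on a set $\Gamma_D\subseteq\partial\Omega$ of positive surface measure and traction-free elsewhere. For $0<\gamma<|\Omega|$, set
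\[
V_D=\{u\in H^1(\Omega)^N\mid u=0\text{ on }\Gamma_D\},\qquad
\ad=\Big\{\theta\in L^\infty(\Omega;[0,1])\ \Big|\ \int_\Omega\theta=\gamma\Big\}.
\]
Let $G_\theta$ be the set of homogenized tensors with proportion $\theta$ of phase 2, and let $W(\theta,\xi)=\max_{A\in G_\theta}A\xi:\xi$. We write $\lambda_1(\theta,A)$ for the first eigenvalue of the body with Hooke tensor $A(x)$ and density $\rho(\theta(x))$. The microstructure can be optimized inside or outside the Rayleigh quotient:
\[
\lambda^{\HS}(\theta)=\inf_{u\in V_D\setminus\{0\}}\frac{\int_\Omega W(\theta,e(u))}{\int_\Omega\rho(\theta)|u|^2},\qquad
\lambda^{G}(\theta)=\sup_{A(x)\in G_{\theta(x)}}\lambda_1(\theta,A).
\]
The first function is the objective of \eqref{p_intro}, and $\lambda^G\le\lambda^{\HS}$. We treat both, so that nothing depends on exchanging the two operations. Tensors chosen pointwise are always chosen measurably, which the measurable selection theorem permits.

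We use two facts from homogenization. The first is that $\lambda^G$ is weakly$^*$ upper semicontinuous. Indeed, if $\theta_n\rightharpoonup\theta$ weakly$^*$ and $A_n\in G_{\theta_n}$, then a subsequence of $A_n$ $H$-converges to some $A\in G_\theta$, and the first eigenvalues converge \cite{allaire02,aaj01}.

The second concerns laminates. Put
\[
\Delta=A_2-A_1,\qquad Z=\Delta^{1/2},\qquad q=\max_{\xi\ne0}\frac{\Delta\xi:\xi}{A_2\xi:\xi}\in[0,1).
\]
For a unit vector $n$, define the tensor $\Phi(n)$ by
\[
\Phi(n)\sigma:\sigma=\max_{a\in\R^N}\big(2\sigma n\cdot a-A_2(a\odot n):(a\odot n)\big).
\]
This quantity vanishes exactly when $\sigma n=0$. The tensor $A_2^{1/2}\Phi(n)A_2^{1/2}$ is the orthogonal projection onto $A_2^{1/2}\{a\odot n\mid a\in\R^N\}$. These spaces have trivial intersection, so the average of the projections over the unit sphere has norm $k_0<1$. The number $k_0$ depends only on $A_2$. For a probability measure $\nu$ on the sphere, let
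\[
K_\nu=\int Z\Phi(n)Z\,d\nu(n),\qquad A(\theta,\nu)=A_2-(1-\theta)Z(I-\theta K_\nu)^{-1}Z .
\]
Note that $0\le K_\nu\le qI$.

\begin{prp}[optimal bounds on sums of energies \cite{fm86,avellaneda87,ak93}]\label{prp_lam}
Each $A(\theta,\nu)$ belongs to $G_\theta$. For every tensor $Q\ge0$,
\[
W_Q(\theta):=\max_{A\in G_\theta}\tr(AQ)=\max_\nu\tr(A(\theta,\nu)Q).
\]
\end{prp}

See also \cite[Section 23.3]{milton02}. The result is usually stated for $\Delta>0$. The semidefinite case follows on replacing $A_1$ by $(1-\eps)A_1$, which changes every homogenized tensor by at most a factor $1-\eps$.

Since matrix inversion is operator convex, $A(\theta,\nu)$ is concave in $\nu$. The tensors lying below some $A(\theta,\nu)$ therefore form a closed convex set. By separation,
\begin{equation}\label{sep}
A\le A(\theta,\nu)\text{ for some }\nu\quad\Longleftrightarrow\quad\tr(AQ)\le W_Q(\theta)\text{ for all }Q\ge0 .
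\end{equation}
In particular, $G_\theta$ is contained in the compact convex set
\[
\mathcal K_\theta=\{A\mid A_1\le A\le A(\theta,\nu)\text{ for some }\nu\}.
\]
From $(I-\theta K_\nu)^{-1}\ge I+\theta K_\nu$ we get, for $A\in\mathcal K_\theta$,
\begin{equation}\label{voigt}
A\xi:\xi\le(A_1+\theta\Delta)\xi:\xi-\theta(1-\theta)\min_{|n|=1}\Phi(n)\Delta\xi:\Delta\xi .
\end{equation}

\subsection{Pseudo-concavity results}

We measure the failure of concavity by the constants
\[
k^{\HS}=\max_{|y|=1}\ \min_{|n|=1}\Phi(n)Zy:Zy,\qquad k^G=\min_\nu\|K_\nu\|.
\]
They satisfy $k^{\HS}\le k^G\le qk_0$. Since $Z$ and $\Delta$ have the same range, $k^{\HS}=0$ is equivalent to \eqref{crit}. Similarly, $k^G=0$ if and only if the matrices $\Delta\xi$ have a common null vector.

\begin{lem}[approximate concavity of the optimal bound]\label{lem_W}
Let $Q\ge0$ and $k=k^G$, or let $Q=\xi\otimes\xi$ and $k=k^{\HS}$. Put $\zeta=qk/(1-k)$. For $\theta,\theta',\tau\in[0,1]$,
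\begin{equation}\label{approx}
W_Q(\theta_\tau)\ge(1-\beta\tau)W_Q(\theta)+\alpha\tau W_Q(\theta')
\end{equation}
holds with $(\alpha,\beta)=(1-qk,\,1+\zeta)$. It also holds with $(\alpha,\beta)=(1-\zeta/(1-q),\,1)$ if this $\alpha$ is positive.
\end{lem}
\begin{proof}
Write $W=W_Q$, $Q=\sum_j\xi_j\otimes\xi_j$ and $z=(Z\xi_j)_j$, and let tensors act on such tuples componentwise. Then $W=\max_\nu f_\nu$, where
\[
f_\nu(\theta)=W(1)-(1-\theta)\ang{(I-\theta K_\nu)^{-1}z,z}.
\]
For $0\le s<1$, the function $(1-\theta)/(1-s\theta)$ is concave and decreasing on $[0,1]$. Hence $f_\nu$ and $W$ are convex and nondecreasing. Also, $W(1)-W(0)=|z|^2\le qW(1)$.

Fix $\theta$; we may assume $z\ne0$. Choose $\nu$ minimizing $\ang{(I-\theta K_\nu)^{-1}z,z}$, or minimizing $\ang{K_\nu z,z}$ if $\theta=0$. Then $f_\nu(\theta)=W(\theta)$. Put $y=(I-\theta K_\nu)^{-1}z$. Differentiating along segments of measures shows that $\ang{K_\nu y,y}\le\ang{K_{\nu'}y,y}$ for every $\nu'$. Consequently,
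\[
\bar k:=\ang{K_\nu y,y}/|y|^2\le k .
\]
Direct computation and the Cauchy--Schwarz inequality give
\[
f_\nu'(\theta)=(1-\bar k)|y|^2,\qquad W(\theta)=W(1)-(1-\theta)(1-\theta\bar k)|y|^2,\qquad|z|^2\ge(1-\theta\bar k)^2|y|^2 .
\]
Let $T$ be the tangent line to $f_\nu$ at $\theta$, so that $T\le W$ on $[0,1]$. At the right endpoint,
\begin{equation}\label{T1}
T(1)=W(1)-(1-\theta)^2\bar k|y|^2\ge W(1)-k|z|^2\ge(1-qk)W(1).
\end{equation}
For the left endpoint, note that
\[
W(\theta)-W(0)=|z|^2-(1-\theta)(1-\theta\bar k)|y|^2\ge\theta(1-\bar k)(1-\theta\bar k)|y|^2\ge(1-k)\theta f_\nu'(\theta).
\]
Therefore $T(0)=W(\theta)-\theta f_\nu'(\theta)\ge W(0)-\frac{k}{1-k}(W(\theta)-W(0))$. Since $W(0)\ge(1-q)W(\theta)$, this yields
\begin{equation}\label{T0}
T(0)\ge W(0)-\zeta W(\theta)\ge\Big(1-\frac{\zeta}{1-q}\Big)W(0).
\end{equation}
For either pair $(\alpha,\beta)$, the bounds \eqref{T1} and \eqref{T0} and the convexity of $W$ give
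\[
T(\theta')=(1-\theta')T(0)+\theta'T(1)\ge\alpha W(\theta')-(\beta-1)W(\theta).
\]
Inserting this into $W(\theta_\tau)\ge T(\theta_\tau)=(1-\tau)W(\theta)+\tau T(\theta')$ proves \eqref{approx}.
\end{proof}

\begin{thm}[stationary designs of the fully relaxed problem]\label{thm_factor}
Let $(\lambda,k)$ be $(\lambda^{\HS},k^{\HS})$ or $(\lambda^G,k^G)$, and let $R=\rho_2/\rho_1$. For all $\Omega$, $\Gamma_D$ and $\gamma$, the function $\lambda$ is $\varkappa$-pseudo-concave in $\ad$ with
\[
\varkappa=\max\left\{\frac{(1-k)(1-qk)}{1-k+Rqk},\ \ 1-\frac{qk}{(1-q)(1-k)}\right\}.
\]
Thus every stationary point $\theta$ satisfies $\lambda(\theta)\ge\varkappa\sup_{\ad}\lambda$. In particular:
\begin{itemize}
\item[(i)] $\varkappa=1$ if $k=0$;
\item[(ii)] $\varkappa\ge1-\delta^2$ if $A_2\le(1+\delta)A_1$, for any densities;
\item[(iii)] $\varkappa\ge(1-k_0)^2/(1+(R-1)k_0)$, for any $A_1$.
\end{itemize}
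\end{thm}
\begin{proof}
Both functions have the form \eqref{eig_abs} with $U=V_D\setminus\{0\}$ and $b(\theta,u)=\int\rho(\theta)|u|^2$. They are continuous in $L^\infty$, because $A(\theta,\nu)$ is Lipschitz in $\theta$ and bounded below by $A_1$, uniformly in $\nu$.

For $\lambda^{\HS}$, the family $\mathcal A(\theta)$ consists of the single function $\int W(\theta,e(u))$, and the stiffness condition follows by integrating \eqref{approx}. For $\lambda^G$, let $A\in G_\theta$ and $A'\in G_{\theta'}$. By \eqref{approx} and \eqref{sep}, the tensor $(1-\beta\tau)A+\alpha\tau A'$ lies below an element of $G_{\theta_\tau}$. Applied at each point of $\Omega$, this is the stiffness condition. Theorem \ref{thm_abs}, used with each pair $(\alpha,\beta)$, gives the stated $\varkappa$.

Claim (i) is immediate. For (ii), use the second entry of the maximum with $k\le q\le\delta/(1+\delta)$. For (iii), use the first entry with $k\le k_0$ and $q\le1$.
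\end{proof}

The next theorem shows that some loss is unavoidable whenever $k^{\HS}>0$. It is proved in Section \ref{sec_con}.

\begin{thm}[suboptimal local maximizers]\label{thm_local}
Suppose that \eqref{crit} fails, and let $m\ge2$. There are a bounded connected $C^\infty$ domain $\Omega$, a clamped part $\Gamma_D$ and a volume $\gamma$ with the following property. The functions $\lambda^{\HS}$ and $\lambda^G$ coincide on $\ad$ and have at least $m$ local maximizers with pairwise different values. These are local maximizers for the weak$^*$ topology, and hence for every $L^p$ norm, $1\le p\le\infty$.
\end{thm}

\begin{thm}[exact criterion for pseudo-concavity]\label{thm_crit}
For fixed $A_1,A_2,\rho_1,\rho_2$, the following are equivalent.
\begin{itemize}
\item[(a)] The matrix $(A_2-A_1)\xi$ is singular for every $\xi\in\mathbb S$.
\item[(b)] For all $\Omega,\Gamma_D,\gamma$, the function $\lambda^{\HS}$ is pseudo-concave in $\ad$.
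\item[(c)] For all $\Omega,\Gamma_D,\gamma$, every local maximizer of Problem \eqref{p_intro} is global.
\end{itemize}
\end{thm}
\begin{proof}
Theorem \ref{thm_factor}(i) gives (a)$\Rightarrow$(b), Proposition \ref{prp_stat} gives (b)$\Rightarrow$(c), and Theorem \ref{thm_local} gives (c)$\Rightarrow$(a).
\end{proof}

Under (a), the function $W(\cdot,\xi)$ is convex and, by Lemma \ref{lem_W}, concave. It is therefore the arithmetic mean, and (b) also holds on an open neighborhood of $\ad$, as required by the definition in \cite{nishioka25}.

\begin{crl}[isotropic and planar phases]\label{crl}
For isotropic phases, (a) holds only if $A_1=A_2$. For $N=2$, (a) holds exactly when $\Delta\xi=(\xi a\cdot a)\,a\otimes a$ for some $a\in\R^2$. In both cases, Theorem \ref{thm_crit} also holds for the objective $\lambda^G$.
\end{crl}
\begin{proof}
If the bulk moduli differ, then $\Delta I$ is nonsingular. If the shear moduli differ, then $\Delta\,\mathrm{diag}(1,\dots,1,1-N)$ is nonsingular. For $N=2$, the determinant is a quadratic form of signature $(1,2)$ on $\mathbb S$, so a subspace on which it vanishes is spanned by one matrix $a\otimes a$. In both cases (a) implies $k^G=0$, and the proof of Theorem \ref{thm_crit} applies to $\lambda^G$.
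\end{proof}

\section{Construction of suboptimal local maximizers}\label{sec_con}

Throughout this section, $\xi$ is a fixed strain such that $\Delta\xi$ is nonsingular, normalized by $|B|\,\Delta\xi:\xi=1$.

We first show that a ball with boundary displacement $\xi y$ uses stiff material best when it is either full or empty. We then place $m$ small, almost completely clamped balls in cavities of a vibrating body, and connect them to the body by thin rods that produce approximately this strain. Each choice of one full ball gives rise to a local maximizer. Finding local optimizers behind an energy barrier in a singular limit follows Kohn and Sternberg \cite{ks89}. Thin fibers that transmit prescribed interactions are used, for a different purpose, in \cite{cs03}.

\subsection{A ball with prescribed boundary displacement}

For a tensor field $A$ on $B$, define
\[
E(A)=\min_{\psi\in H^1_0(B)^N}\int_BA(\xi+e(\psi)):(\xi+e(\psi)).
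\]

\begin{lem}[cost of partial filling]\label{lem_cell}
There is $c>0$ such that, if $A(y)\in\mathcal K_{\theta(y)}$ and $\theta$ has mean $\bar\theta$ over $B$, then
\[
E(A)\le|B|A_2\xi:\xi-(1-\bar\theta)-c\,\bar\theta(1-\bar\theta).
\]
\end{lem}
\begin{proof}
Put $E^+=\int_B(A_1+\theta\Delta)\xi:\xi=|B|A_2\xi:\xi-(1-\bar\theta)$. Taking $\psi=0$ and using \eqref{voigt} gives $E(A)\le E^+-c'\int_B\theta(1-\theta)$. Here $c'>0$ because $\Delta\xi$ is nonsingular.

There is $w\in H_0^1(B)^N$ with $\operatorname{div}w=\theta-\bar\theta$ and $\|w\|_{H^1}\le C\|\theta-\bar\theta\|_{L^2}$ \cite[Section III.3]{galdi}. Take $\psi=-s(\Delta\xi)^{-1}w$, so that $\Delta\xi:e(\psi)=-s(\theta-\bar\theta)$. Since $A\le A_1+\theta\Delta$ and $\int_Be(\psi)=0$,
\[
E(A)\le E^+-(2s-Cs^2)\int_B(\theta-\bar\theta)^2 .
\]
Fix a small $s>0$ and average the two bounds. The claim follows from the identity
\[
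\int_B\theta(1-\theta)+\int_B(\theta-\bar\theta)^2=|B|\,\bar\theta(1-\bar\theta).\qedhere
\]
\end{proof}

\subsection{Producing the strain by point forces}

Let $\omega=B(0,1+h)$, and let $\Sigma$ be the sphere $\partial\omega$ with finitely many small disjoint open caps removed. Put
\[
V_\Sigma=\{\psi\in H^1(\omega)^N\mid\psi=0\text{ on }\Sigma\},\qquad a_\omega(u,\psi)=\int_\omega A_2e(u):e(\psi).
\]
For $\chi\in C_c^\infty(\omega)^N$, let $\psi_\chi\in V_\Sigma$ solve $a_\omega(\psi_\chi,\psi)=\int_\omega\chi\cdot\psi$ for all $\psi\in V_\Sigma$. It is smooth up to the open caps. The \emph{response} to a vector measure $f$ with compact support in the caps is the distribution $v$ defined by $\ang{v,\chi}=\int\psi_\chi\cdot df$. It solves $\operatorname{div}A_2e(v)=0$ in $\omega$, and for $L^2$ tractions it is the usual weak solution. By interior regularity, weak$^*$ convergence of measures supported in a fixed compact part of the caps implies convergence of the responses in $C^1(\overline B)$.

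A rod whose far end is displaced by $p_0$ can only exert a force $f$ with $f\cdot p_0\ge0$. This explains the sign condition in the next lemma.

\begin{lem}[loading through small caps]\label{lem_caps}
For $\delta\in(0,1)$ there is $h\in(0,\delta]$ with the following property. For each $p_0\in\R^N\setminus\{0\}$, there are a set $\Sigma$ as above, finitely many distinct points $x_l\in\partial\omega\setminus\Sigma$, and vectors $f_l$ with $f_l\cdot p_0>0$ and $f_l\cdot x_l\ne0$, such that
\begin{equation}\label{clamp}
\Big|\int_Be(\psi)\Big|\le\delta\|e(\psi)\|_{L^2(\omega)}\quad\text{for all }\psi\in V_\Sigma,
\end{equation}
and the response $v$ to $\sum_lf_l\delta_{x_l}$ satisfies $\|e(v)-\xi\|_{L^2(B)}\le\delta$.
\end{lem}
\begin{proof}
\emph{Step 1: the bound \eqref{clamp}.} Let $\Gamma=\partial\omega\setminus\Sigma$. By Korn's inequality, $\|\psi-\varrho\|_{H^1(\omega)}\le C\|e(\psi)\|_{L^2(\omega)}$ for some rigid motion $\varrho$. As $\psi=0$ on $\Sigma$,
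\[
\|\varrho\|_{L^2(\partial\omega)}\le C\|e(\psi)\|_{L^2(\omega)}+C|\Gamma|^{1/2}\|\varrho\|_{L^2(\partial\omega)}.
\]
So $\|\psi\|_{H^1}\le C\|e(\psi)\|_{L^2}$ on $V_\Sigma$, uniformly for small $|\Gamma|$. Now
\[
\Big|\int_Be(\psi)\Big|=\Big|\int_\Gamma\psi\odot n-\int_{\omega\setminus B}e(\psi)\Big|\le C(|\Gamma|^{1/2}+h^{1/2})\|e(\psi)\|_{L^2(\omega)} .
\]
Fix $h$ small. Then \eqref{clamp} holds whenever $|\Gamma|$ is small enough.

\emph{Step 2: estimates at one cap.} Take caps $\Gamma_j=\partial\omega\cap B(y_j,s)$ with fixed distinct centers and small $s$. There is $C_0$, independent of the centers and of their number, with two properties:
\begin{itemize}
\item[(A)] $\|\psi\|_{L^1(\Gamma_j)}^2\le C_0s^Na_\omega(\psi)$ for all $\psi\in V_\Sigma$;
\item[(B)] for each $p\in\R^N$, some $\psi\in V_\Sigma$ supported in $B(y_j,s)$ has $\int_{\Gamma_j}\psi=p$ and $a_\omega(\psi)\le C_0s^{-N}|p|^2$.
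\end{itemize}
For (A), rescale the Korn and trace inequalities on $\omega\cap B(y_j,2s)$, where $\psi$ vanishes on the part of the sphere outside $\Gamma_j$. For (B), rescale a bump function.

\emph{Step 3: approximation of the strain.} Let $\bar u(y)=Lp_0+\xi y$, with $L$ so large that $\bar u\neq0$ and
\begin{equation}\label{angle}
\left|\frac{\bar u}{|\bar u|}-\frac{p_0}{|p_0|}\right|<\frac1{2C_0}\quad\text{on }\partial\omega .
\end{equation}
Let $\mathcal P(x,y)$ be the Poisson kernel of $\operatorname{div}A_2e(\cdot)$ in $\omega$, which is smooth on $\omega\times\partial\omega$. We have $\bar u=\int_{\partial\omega}\mathcal P(\cdot,y)\bar u(y)\,dS(y)$. Taking a Riemann sum, fix points $y_j$ and positive multiples $p_j$ of $\bar u(y_j)$ such that the strain of $\sum_j\mathcal P(\cdot,y_j)p_j$ is within $\delta/4$ of $\xi$ in $L^2(B)$.

Let $u_s$ minimize $a_\omega$ over $V_\Sigma$ subject to $\int_{\Gamma_j}u_s=p_j$ for all $j$. There are multipliers $F_j\in\R^N$ with
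\[
a_\omega(u_s,\psi)=\sum_jF_j\cdot\int_{\Gamma_j}\psi\qquad(\psi\in V_\Sigma).
\]
By (B), $a_\omega(u_s)=O(s^{-N})$ as $s\to0$. By (A), the traces of $u_s$ are then bounded in $L^1(\partial\omega)$, so they converge weakly$^*$ to $\sum_jp_j\delta_{y_j}$. Hence $u_s\to\sum_j\mathcal P(\cdot,y_j)p_j$ in $C^1_{\mathrm{loc}}(\omega)$, and $\|e(u_s)-\xi\|_{L^2(B)}\le\delta/2$ for small $s$. Moreover, $s^{N/2}u_s$ is bounded in $H^1(\omega)$ and tends to zero locally. By Rellich's theorem, $\|u_s\|^2_{L^2(\omega)}=o(s^{-N})$.

\emph{Step 4: the sign of the forces.} Let $\chi_j$ be a fixed smooth function equal to $1$ near $y_j$ and to $0$ near the other centers. Put $a_j=a_\omega(\chi_ju_s)$. Then
\[
F_j\cdot p_j=a_\omega(u_s,\chi_j^2u_s)=a_j-\int_\omega A_2(u_s\odot\nabla\chi_j):(u_s\odot\nabla\chi_j)=a_j-o(s^{-N}).
\]
By (A), $|p_j|^2\le C_0s^Na_j$. Testing with the functions in (B) gives $|F_j|^2\le C_0s^{-N}a_j$. Thus, for small $s$, we have $a_j>0$ and
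\[
F_j\cdot p_j\ge a_j/2\ge|F_j||p_j|/(2C_0).
\]
Together with \eqref{angle}, this gives $F_j\cdot p_0>0$.

Fix such an $s$, small enough for Step 1. Approximate each constant traction $F_j$ in $L^2$ by its restriction to a smaller closed cap, and then weakly$^*$ by finitely many point forces that are positive multiples of $F_j$. Perturb these forces slightly so that $f_l\cdot x_l\neq0$. All these operations change the strain in $B$ by arbitrarily little.
\end{proof}

\subsection{The design domain}

\begin{lem}[a body with a simple first eigenvalue]\label{lem_body}
There is a bounded connected smooth domain $\Omega_0$, clamped on a nonempty union $\Gamma_*$ of boundary components, whose first eigenvalue for the material $(A_1,\rho_1)$ is simple.
\end{lem}
\begin{proof}
Choose affinely independent points $o_1,\dots,o_{N-1}\in B$. Remove from $B$ the closed balls of small radius $s$ around them, and clamp the boundaries of these balls. The rigid motions vanishing at all $o_i$ are the multiples of one rotation $\varrho_0$. Cutting off $\varrho_0$ in the balls $B(o_i,2s)$ produces a bounded strain there, so the first eigenvalue is $O(s^N)$.

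Now let $u$ be admissible, extended by zero to $B$, and orthogonal to $\varrho_0$ in $L^2(B)$. Its $L^2$ projection $\varrho$ onto the rigid motions is also orthogonal to $\varrho_0$, so $\|\varrho\|_{L^2}\le C\sum_i|\varrho(o_i)|$. The vector $\varrho(o_i)$ is the mean of $\varrho-u$ over $B(o_i,s)$. The Korn and Sobolev inequalities therefore give $\|u\|_{L^2}\le Cs^{-N/p}\|e(u)\|_{L^2}$ for some $p>2$. By the min-max principle, the second eigenvalue is at least $s^{2N/p}/C$. For small $s$ it exceeds the first.
\end{proof}

Let $\lambda_0$ be this simple eigenvalue, and let $\varphi\in C^\infty(\overline{\Omega_0})^N$ be its eigenfunction, with $\int\rho_1|\varphi|^2=1$. Fix $\bar\lambda$ strictly between $\lambda_0$ and the second eigenvalue. Choose distinct points $z_1,\dots,z_m\in\Omega_0$ with $\varphi(z_i)\ne0$. With $c$ from Lemma \ref{lem_cell}, define the weights
\[
g_i=1+\frac{ic}{2m},\qquad i=1,\dots,m .
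\]
We write $C_*$ for constants that depend only on $N,A_1,A_2,\xi,m$. Fix $\delta\in(0,1)$; its smallness will depend only on these quantities. All other constants may also depend on $\delta$ and on the other fixed data, but not on the design or on the parameter $t$ below.

For each $i$, apply Lemma \ref{lem_caps} with $p_0=\varphi(z_i)$. This gives a set $\Sigma_i$, a response $v_i$, and points and forces $x_l,f_l$, whose index $i$ we suppress. Let $d_l$ be the unit vector parallel to $f_l$ with $d_l\cdot x_l>0$. Let $I_l$ be the segment from $x_l$ in the direction $d_l$ to the sphere $|y|=r_0$, and let $L_l$ be its length. We take $r_0>1+h$ so close to $1+h$ that, for each $i$, these segments are disjoint. Since $f_l\cdot\varphi(z_i)>0$, there is $\alpha_l>0$ with
\begin{equation}\label{area}
\frac{\alpha_lY_l}{L_l}\,(d_l\cdot\varphi(z_i))\,d_l=\sqrt{g_i}\,f_l,\qquad Y_l^{-1}:=A_2^{-1}(d_l\otimes d_l):(d_l\otimes d_l).
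\end{equation}

For small $t>0$, join the spheres $|y|=1+h$ and $|y|=r_0$ by circular rods $T_l$ with axes $I_l$ and cross-sectional areas $\alpha_lt$. Their radii are of order $r=t^{1/(N-1)}$. The rods meet the spheres transversally. We round the resulting edges at scale $r$, for instance by a regularized minimum of the signed distance functions. This adds material of volume $O(r^N)=o(t)$ within distance $O(r)$ of the ends of the segments. Let $T$ be the union of the rods and the added material, and put
\[
\mathcal O_i=\omega\cup T\cup\{r_0<|y|<2r_0\}.
\]
This is a smooth connected domain, and $r^{-1}\mathcal O_i$ is uniformly Lipschitz as $t\to0$.

There is an exponent $n_0>0$ such that
\begin{equation}\label{korn}
\|u\|^2_{L^2(\mathcal O_i)}\le Ct^{-n_0}\|e(u)\|^2_{L^2(\mathcal O_i)}\quad\text{if }u=0\text{ on }\Sigma_i .
\end{equation}
To see this, cover $\mathcal O_i$ by $O(r^{-N})$ subdomains of diameter $O(r)$ with uniform rescaled Korn constants. Choose them so that any two are linked by a chain whose consecutive members share a ball of radius comparable to $r$. On each subdomain, $u$ is within $Cr\|e(u)\|_{L^2}$ of a rigid motion in $L^2$. Consecutive rigid motions then differ by at most $Cr^{-N/2}\|e(u)\|_{L^2}$ uniformly on $B(0,2r_0)$. Summing along chains that start in $\omega$, where Korn's inequality on $V_{\Sigma_i}$ applies, gives \eqref{korn}.

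Now set
\[
\eps=t^{n_0+2},\qquad\eta=t^2\eps^{N-2},\qquad M=\Omega_0\setminus\bigcup_i\overline{B(z_i,r_0\eps)},
\]
and define
\[
\Omega=M\cup\bigcup_i(z_i+\eps\mathcal O_i),\qquad\Gamma_D=\Gamma_*\cup\bigcup_i(z_i+\eps\Sigma_i).
\]
For small $t$, the domain $\Omega$ is smooth and connected. Let $F=\Omega\setminus M$, $B_i=B(z_i,\eps)$ and $P=F\setminus\bigcup_iB_i$. Since $h\le\delta$, we have $|P|\le C_*\delta|B|\eps^N$ for small $t$. Note also that $\eps^{N-1}=o(\eta/t)$ and $\eps^N=o(\eta)$. Rescaling \eqref{korn} gives
\begin{equation}\label{massF}
\int_F|w|^2\le o(t)\,\|e(w)\|^2_{L^2(\Omega)}\qquad(w\in V_D).
\end{equation}
Finally, $w|_M$ has an extension $\widetilde w$ to $\Omega_0$ with
\begin{equation}\label{ext}
\|\widetilde w\|_{H^1(\Omega_0)}\le C\|e(w)\|_{L^2(M)} .
\end{equation}
To construct it, subtract a rigid motion on the annulus around each cavity, apply a rescaled extension operator, and add the rigid motion back. Korn's inequalities on the annuli and on $\Omega_0$ give \eqref{ext}.

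\subsection{Asymptotics of the first eigenvalue}

In the rest of this section, a \emph{design} is a pair $X=(\theta,A)$ with
\[
A(x)\in\mathcal K_{\theta(x)}\ \text{ a.e. in }\Omega,\qquad\int_M\theta\le\eps^{N-1}.
\]
Its stiffness and mass forms are denoted by $a$ and $b$. All estimates as $t\to0$ are uniform over designs. Put
\[
H=\Big\{w\in V_D\ \Big|\ \int_M\rho_1w\cdot\varphi=0\Big\}.
\]
Let $\varphi_t=\varphi$ on $M$, and let $\varphi_t=\chi_0(|x-z_i|/\eps)\varphi$ in the $i$th cavity. Here $\chi_0$ is a fixed smooth function, equal to $0$ on $[0,1+h]$ and to $1$ on $[r_0,\infty)$. Then $\varphi_t\in V_D\setminus H$. Since $|T|=O(t)$, we have $\int_F|e(\varphi_t)|^2\le Ct\eps^{N-2}=C\eta/t$.

\begin{lem}[the first eigenpair]\label{lem_pair}
There is $c_1>0$ such that, for small $t$, all $w\in H$ and all $\lambda\in[0,\bar\lambda]$,
\begin{equation}\label{gap}
a(w)-\lambda b(w)\ge c_1\int_M|e(w)|^2+(1-o(1))\int_FAe(w):e(w).
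\end{equation}
Each design has a first eigenfunction $u\in\varphi_t+H$, and
\begin{equation}\label{pair}
\|e(u-\varphi_t)\|_{L^2(\Omega)}^2+|\lambda_1(X)-\lambda_0|+|b(u)-1|\le C\eta/t,\qquad\int_F|u|^2=o(\eta).
\end{equation}
\end{lem}
\begin{proof}
We claim that $\bar\lambda\int_M\rho(\theta)|w|^2\le(1-c_2)\int_MA_1e(w):e(w)$ on $H$, for some $c_2>0$ and all small $t$. Otherwise there is a sequence $t\to0$, with designs and functions $w\in H$, such that $\int_MA_1e(w):e(w)=1$ and $\liminf\bar\lambda\int_M\rho(\theta)|w|^2\ge1$. By \eqref{ext}, a subsequence of the extensions converges weakly in $H^1(\Omega_0)$ and strongly in $L^2$. The limit is nonzero, vanishes on $\Gamma_*$, is orthogonal to $\varphi$, and has Rayleigh quotient at most $\bar\lambda$. This contradicts the choice of $\bar\lambda$. The claim, $A\ge A_1$ and \eqref{massF} give \eqref{gap}.

Since $0\le A-A_1\le\theta\Delta$, we have $a(\varphi_t)=\lambda_0+O(\eta/t)$ and $b(\varphi_t)=1+O(\eta/t)$. Thus $\lambda_1(X)<\bar\lambda$. By \eqref{gap}, a first eigenfunction does not lie in $H$, so it can be normalized as $u=\varphi_t+w$ with $w\in H$.

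Test the equation for $\varphi$ in $\Omega_0$ with $\widetilde w$. Since $w\in H$ and the cavities have volume $O(\eps^N)$, we get $|\int_MA_1e(\varphi):e(w)|\le C\eps^{N/2}\|e(w)\|_{L^2}$. We bound the terms containing $\theta$ and the integrals over $F$ by the Cauchy--Schwarz inequality, and obtain
\[
|a(\varphi_t,w)|+|b(\varphi_t,w)|\le C(\eta/t)^{1/2}\|e(w)\|_{L^2(\Omega)} .
\]
Testing the equation for $u$ with $w$ and using \eqref{gap} now gives $\|e(w)\|_{L^2}^2\le C\eta/t$. Hence $a(u)=\lambda_0+O(\eta/t)$ and $b(u)=1+O(\eta/t)$. The last assertion follows from \eqref{massF} and $\int_F|\varphi_t|^2=O(\eps^N)$.
\end{proof}

For a design $X$, let $X^+$ be the design that agrees with $X$ on $M$ and consists of pure phase 2 on $F$. Let $a^+,b^+$ be its forms and $u^+\in\varphi_t+H$ its first eigenfunction.

\begin{lem}[forces transmitted by the rods]\label{lem_rods}
As $t\to0$, the functions $t^{-1}u^+(z_i+\eps\,\cdot)$ converge to $\sqrt{g_i}\,v_i$ in $H^1(B)^N$, uniformly over designs.
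\end{lem}
\begin{proof}
It suffices to argue along an arbitrary sequence of designs with $t\to0$. Put $U(y)=u^+(z_i+\eps y)$ and $\sigma=A_2e(U)$. By \eqref{pair},
\begin{equation}\label{scaled}
\|\sigma\|^2_{L^2(\omega\cup T)}+\|U\|^2_{H^1(\omega)}\le Ct,\qquad\eps^2\|U\|_{L^2(\omega\cup T)}=o(t).
\end{equation}
We also use the inequality $\|w\|^2_{L^2(B(z_i,2r_0\eps))}\le C\eps^2|\log\eps|\,\|w\|^2_{H^1(\Omega_0)}$, a standard consequence of the Sobolev inequalities for $N\ge2$. Together with \eqref{ext} and \eqref{pair}, it gives
\[
\|U-\varphi(z_i)\|^2_{H^1(\{r_0<|y|<2r_0\})}\le Ct|\log t| .
\]
Traces of $H^1$ functions belong to $L^p$ of the spheres for some $p>2$, and the ends of $T_l$ have area of order $t$. By H\"older's inequality, the mean of $|U|$ over the inner end and the mean of $|U-\varphi(z_i)|$ over the outer end are $O(t^{1/2-1/p}|\log t|^{1/2})=o(1)$. Integration along the lines parallel to $d_l$ therefore yields
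\begin{equation}\label{stretch}
\frac1t\int_{T_l}e(U)d_l\cdot d_l\ \longrightarrow\ \alpha_l\,d_l\cdot\varphi(z_i).
\end{equation}

By \eqref{scaled} and the Cauchy--Schwarz inequality, for continuous $\Psi$ we have
\[
\limsup_{t\to0}\Big|\frac1t\int_{T_l}\sigma:\Psi\Big|\le C\|\Psi\|_{L^2(I_l)} .
\]
Along a subsequence, the measures $t^{-1}\sigma1_{T_l}\,dy$ thus converge weakly$^*$ to a measure on $I_l$ with density $\bar\sigma_l\in L^2(I_l;\mathbb S)$. The rounded parts have volume $o(t)$ and contribute nothing. The eigenvalue equation and \eqref{scaled} give
\begin{equation}\label{equil}
\frac1t\int_{\omega\cup T}\sigma:e(\psi)=\frac{\eps^2\lambda_1(X^+)\rho_2}{t}\int_{\omega\cup T}U\cdot\psi\ \longrightarrow\ 0
\end{equation}
for each fixed $\psi\in H^1$ that vanishes on $\Sigma_i$ and near $|y|=r_0$.

Take $\psi$ smooth and supported near the interior of $I_l$. Then $\int_{I_l}\bar\sigma_l:\nabla\psi=0$. The derivatives of $\psi$ normal to $I_l$ can be prescribed freely, so $\bar\sigma_ln=0$ for all $n\perp d_l$. By symmetry, $\bar\sigma_l=s_l\,d_l\otimes d_l$, and the tangential derivative shows that $s_l$ is constant. Since $e(U)=A_2^{-1}\sigma$, the limit \eqref{stretch} gives $s_lL_l/Y_l=\alpha_l\,d_l\cdot\varphi(z_i)$. By \eqref{area}, $s_ld_l=\sqrt{g_i}\,f_l$.

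Next take $\psi=\psi_\chi$ in \eqref{equil}, extended smoothly along the rods so as to vanish near their outer ends. We obtain
\[
\frac1t\int_\omega\chi\cdot U=\frac1ta_\omega(U,\psi_\chi)\ \longrightarrow\ -\sum_l\int_{I_l}\bar\sigma_l:\nabla\psi=\sqrt{g_i}\sum_lf_l\cdot\psi_\chi(x_l).
\]
So $U/t\to\sqrt{g_i}\,v_i$ as distributions in $\omega$, and the limit does not depend on the subsequence. By \eqref{scaled}, $\operatorname{div}A_2e(U/t)\to0$ in $L^2(\omega)$. Interior elliptic estimates give convergence in $H^1(B)^N$.
\end{proof}

Let $\bar\theta_i$ denote the mean of $\theta$ over $B_i$.

\begin{lem}[effect of the material in the balls]\label{lem_comp}
For small $t$, every design satisfies
\begin{equation}\label{upper}
\lambda_1(X)\le\lambda_1(X^+)-\eta\sum_ig_i\big(1-\bar\theta_i+c\,\bar\theta_i(1-\bar\theta_i)\big)+C_*\delta\eta .
\end{equation}
If $X$ consists of phase 2 on $P\cup B_j$ and of phase 1 on the other balls, then
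\begin{equation}\label{lower}
\lambda_1(X)\ge\lambda_1(X^+)-\eta\sum_{i\ne j}g_i-C_*\delta\eta .
\end{equation}
\end{lem}
\begin{proof}
By Lemmas \ref{lem_caps} and \ref{lem_rods}, for small $t$ the strain of $u^+(z_i+\eps\,\cdot)$ in $B$ equals $t\sqrt{g_i}(\xi+\xi_i)$, where $\|\xi_i\|_{L^2(B)}\le2\delta$.

Let $A^i=A(z_i+\eps\,\cdot)$, and let $\psi_i$ attain $E(A^i)$, so that $\|\psi_i\|_{H^1}\le C_*$. Use the test function
\[
u=u^++t\sum_i\sqrt{g_i}\,\psi_i\big((\cdot-z_i)/\eps\big).
\]
It equals $u^+$ outside the balls, and $A\le A_2$ on $P$. Hence
\[
a(u)\le a^+(u^+)+\eta\sum_ig_i\big(E(A^i)-|B|A_2\xi:\xi\big)+C_*\delta\eta .
\]
By \eqref{pair}, $b(u)=b^+(u^+)+o(\eta)$ and $b^+(u^+)=1+o(1)$. Lemma \ref{lem_cell} now gives \eqref{upper}.

For \eqref{lower}, let $u\in\varphi_t+H$ be the first eigenfunction of $X$, and put $w=u-u^+\in H$ and $\lambda^+=\lambda_1(X^+)$. The function $u^+$ lies in the kernel of $a^+-\lambda^+b^+$, and $b(u)=b^+(u)+o(\eta)$. Therefore
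\[
(\lambda_1(X)-\lambda^+)\,b(u)=(a^+-\lambda^+b^+)(w)-\sum_{i\ne j}\int_{B_i}\Delta e(u):e(u)+o(\eta).
\]
Write $w(z_i+\eps y)=t\sqrt{g_i}\,w_i(y)$ on $\omega$, so that $w_i\in V_{\Sigma_i}$. By \eqref{gap}, the right-hand side is at least $\eta\sum_{i\ne j}g_iJ_i+o(\eta)$, where
\[
J_i=(1-o(1))\,a_\omega(w_i)-\int_B\Delta(\xi+\xi_i+e(w_i)):(\xi+\xi_i+e(w_i)).
\]
We use $A_2-\Delta=A_1>0$ for the terms quadratic in $w_i$, and \eqref{clamp} for the term $\Delta\xi:\int_Be(w_i)$. This gives
\[
J_i\ge-1-C_*\delta-C_*\delta\|e(w_i)\|_{L^2(\omega)}+C_*^{-1}\|e(w_i)\|^2_{L^2(\omega)} .
\]
Minimizing over the value of the norm shows $J_i\ge-1-C_*\delta$, with a larger $C_*$. Since $b(u)=1+o(1)$, this proves \eqref{lower}.
\end{proof}

\subsection{Proof of Theorem \ref{thm_local}}

\emph{Step 1: choice of the volume.} Stiff material may also be useful in $M$, for example near the ends of the rods. We choose $\gamma$ so that its best distribution there need not be known. Put $\ell=\eta/(|B|\eps^N)$. Choose a design $X_*=X_*^+$ that maximizes $\lambda_1(X^+)-\ell\int_M\theta$ over all designs up to an error $\delta\eta$. Let $\lambda_*=\lambda_1(X_*)$, and let $\gamma_*$ be its volume of phase 2 in $M$. Then every design satisfies
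\begin{equation}\label{support}
\lambda_1(X^+)\le\lambda_*+\ell\Big(\int_M\theta-\gamma_*\Big)+\delta\eta .
\end{equation}
Taking $\theta=0$ on $M$ and using \eqref{pair} gives $\ell\gamma_*\le C\eta/t$, that is, $\gamma_*\le C\eps^N/t$. Set
\[
\gamma=\gamma_*+|P|+|B|\eps^N .
\]
For small $t$ we have $0<\gamma<\eps^{N-1}<|\Omega|$. So every pair with $\theta\in\ad$ and $A\in\mathcal K_\theta$ is a design.

\emph{Step 2: the two objectives coincide.} We use a saddle-point argument of the kind in \cite{lipton94,aaj01}. Fix $\theta\in\ad$ and put $L=\lambda^G(\theta)$, which is less than $\bar\lambda$ by \eqref{pair}. The fields $A\in\mathcal K_\theta$ form a convex weakly$^*$ compact set. Each lies below a field in $G_\theta$, so $\lambda_1(\theta,A)\le L$. By Lemma \ref{lem_pair}, the infimum of $a(u)-Lb(u)$ over $\varphi_t+H$ is then nonpositive.

The function $a(u)-Lb(u)$ is affine and weakly$^*$ continuous in $A$. It is continuous in $u$ and, by \eqref{gap}, convex on $\varphi_t+H$. The minimax theorem \cite{sion58} gives
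\[
\inf_{u\in\varphi_t+H}\Big(\int_\Omega W(\theta,e(u))-Lb(u)\Big)\le0 .
\]
Since $b$ is bounded away from zero on $\varphi_t+H$, we get $\lambda^{\HS}(\theta)\le L$. Thus $\lambda^{\HS}=\lambda^G$ on $\ad$.

\emph{Step 3: the barriers.} For $\theta\in\ad$, put
\[
J(\theta)=\frac{\lambda^G(\theta)-\lambda_*}{\eta}+\sum_ig_i-1 .
\]
The volume constraint gives $\ell(\int_M\theta-\gamma_*)\le1-\sum_i\bar\theta_i+C_*\delta$. Combining this with \eqref{upper}, \eqref{support} and $g_i\ge1$, we find
\begin{equation}\label{land}
J(\theta)\le\sum_i\big((g_i-1)\bar\theta_i-c\,\bar\theta_i(1-\bar\theta_i)\big)+C_*\delta .
\end{equation}
For $j=1,\dots,m$, define the weakly$^*$ continuous function
\[
D_j(\theta)=\max\Big\{1-\bar\theta_j,\ \max_{i\ne j}\bar\theta_i\Big\}
\]
and the weakly$^*$ compact set $\mathcal N_j=\{\theta\in\ad\mid D_j(\theta)\le1/4\}$. Recall that $0<g_i-1\le c/2$. On $\mathcal N_j$, the $i$th term of \eqref{land} is at most $-c\bar\theta_i/4$ for $i\ne j$, and the $j$th term is at most $g_j-1-3c(1-\bar\theta_j)/4$. Hence
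\begin{equation}\label{barrier}
J(\theta)\le g_j-1-\frac c4D_j(\theta)+C_*\delta\qquad(\theta\in\mathcal N_j).
\end{equation}
Now replace phase 2 by phase 1 in the balls $B_i$, $i\ne j$, of the design $X_*$. The resulting proportion has volume $\gamma$ and belongs to $\mathcal N_j$. By \eqref{lower}, it satisfies $J\ge g_j-1-C_*\delta$.

By upper semicontinuity, $J$ attains its maximum over $\mathcal N_j$ at some $\theta^j$. The last bound and \eqref{barrier} imply
\[
\Big|J(\theta^j)-\frac{jc}{2m}\Big|\le C_*\delta,\qquad D_j(\theta^j)\le\frac{8C_*\delta}{c}.
\]
The constant $C_*$ does not depend on $\delta$. We may therefore choose $\delta$ at the outset so that $C_*\delta<c/(32m)$, and then take $t$ small. The values $J(\theta^j)$ are then pairwise different. Moreover, $\theta^j$ lies in the set $\{\theta\in\ad\mid D_j(\theta)<1/4\}\subset\mathcal N_j$, which is weakly$^*$ open in $\ad$. So each $\theta^j$ is a weak$^*$ local maximizer. \qed

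\section{Conclusion}

The fully relaxed eigenvalue problem of two-phase elasticity is pseudo-concave up to an explicit factor that depends only on the materials. For Problem \eqref{p_intro}, the factor can be taken equal to one on every domain exactly when the range of $A_2-A_1$ consists of singular matrices. For isotropic phases, the case $A_1=A_2$ treated in \cite{nishioka25} is thus the only one in which local optimality always implies global optimality.

Three questions remain. We do not know the best factor in Theorem \ref{thm_factor} when $k>0$; the gaps between our local maxima are small. Our domains have thin parts and a small volume of the stiff phase, so they do not settle the question for a given simple domain or a prescribed volume fraction. Finally, the criterion for $\lambda^G$ is undecided when $k^{\HS}=0<k^G$, which can happen only for anisotropic phases with $N\ge3$.

\begin{thebibliography}{99}
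\bibitem{allaire02} G. Allaire, \emph{Shape Optimization by the Homogenization Method}, Springer, 2002.
\bibitem{aaj01} G. Allaire, S. Aubry, F. Jouve, Eigenfrequency optimization in optimal design, \emph{Comput. Methods Appl. Mech. Engrg.} 190 (2001), 3565--3579.
\bibitem{ak93} G. Allaire, R. V. Kohn, Optimal bounds on the effective behavior of a mixture of two well-ordered elastic materials, \emph{Quart. Appl. Math.} 51 (1993), 643--674.
\bibitem{avellaneda87} M. Avellaneda, Optimal bounds and microgeometries for elastic two-phase composites, \emph{SIAM J. Appl. Math.} 47 (1987), 1216--1228.
\bibitem{cs03} M. Camar-Eddine, P. Seppecher, Determination of the closure of the set of elasticity functionals, \emph{Arch. Ration. Mech. Anal.} 170 (2003), 211--245.
\bibitem{clarke90} F. H. Clarke, \emph{Optimization and Nonsmooth Analysis}, SIAM, 1990.
\bibitem{cfs85} J.-P. Crouzeix, J. A. Ferland, S. Schaible, An algorithm for generalized fractional programs, \emph{J. Optim. Theory Appl.} 47 (1985), 35--49.
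\bibitem{fm86} G. A. Francfort, F. Murat, Homogenization and optimal bounds in linear elasticity, \emph{Arch. Ration. Mech. Anal.} 94 (1986), 307--334.
\bibitem{galdi} G. P. Galdi, \emph{An Introduction to the Mathematical Theory of the Navier--Stokes Equations}, 2nd ed., Springer, 2011.
\bibitem{hsk17} H. Hassani, M. Soltanolkotabi, A. Karbasi, Gradient methods for submodular maximization, \emph{Adv. Neural Inf. Process. Syst.} 30 (2017).
\bibitem{jouron78} C. Jouron, Sur un probl\`eme d'optimisation o\`u la contrainte porte sur la fr\'equence fondamentale, \emph{RAIRO Anal. Num\'er.} 12 (1978), 349--375.
\bibitem{ks89} R. V. Kohn, P. Sternberg, Local minimisers and singular perturbations, \emph{Proc. Roy. Soc. Edinburgh Sect. A} 111 (1989), 69--84.
\bibitem{lipton94} R. Lipton, A saddle-point theorem with application to structural optimization, \emph{J. Optim. Theory Appl.} 81 (1994), 549--568.
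\bibitem{milton02} G. W. Milton, \emph{The Theory of Composites}, Cambridge University Press, 2002.
\bibitem{nishioka25} A. Nishioka, Pseudo-concave optimization of the first eigenvalue of elliptic operators with application to topology optimization by homogenization, arXiv:2503.02391.
\bibitem{nttk} A. Nishioka, M. Toyoda, M. Tanaka, Y. Kanno, On a minimization problem of the maximum generalized eigenvalue: properties and algorithms, \emph{Comput. Optim. Appl.} 90 (2025).
\bibitem{sion58} M. Sion, On general minimax theorems, \emph{Pacific J. Math.} 8 (1958), 171--176.
\bibitem{tsm26} M. Tyburec, M. Stingl, S. Ma, Towards realizable free material optimization via energy bound hierarchy, arXiv:2602.23180.
\end{thebibliography}

\end{document}
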